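# How Accurate Can RSA Be? Sharp Byzantine Learning Errors and the Price of a Non-Euclidean Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-robust stochastic aggregation (RSA) ties each worker's model to the master's model through an $\ell_p$-norm penalty. We determine the worst-case learning error of the master for every $p\in[1,\infty]$, up to constants depending only on $p$, and compare it with the best error of any algorithm. With $\delta$ Byzantine workers per regular worker and condition number $\kappa$, the optimal excess cost is proportional to $\delta^2+\kappa\delta^3$, and $\ell_2$-norm RSA attains it. In squared distance to the solution, RSA is optimal uniformly in the dimension $d$ exactly when $p=1$ or $p=2$. Every other exponent loses a factor $d^{|2/p-1|}$, even with the best penalty constant. In excess cost, $p=1$ also fails and loses $\sqrt d$. More generally, a norm is optimal in excess cost if and only if it is within a constant factor of a multiple of the Euclidean norm. The lower bounds need only quadratic costs and exact gradients.

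## Introduction

In federated learning, a master trains a model with workers that hold different data, and some workers may send arbitrary messages. Li et al. (2019) proposed RSA for this setting. Each worker keeps its own model and pays $\lambda$ times its $\ell_p$ distance from the master's model. No message can then exert more than a bounded force on the master.

Their guarantee measures heterogeneity only at the solution. Suppose there are $r$ regular and $q$ Byzantine workers, and all costs are $\mu$-strongly convex. If $\lambda$ is at least the largest dual norm $\lambda_0$ of a regular gradient at the solution, the total squared error of the models is asymptotically $O(\lambda^2q^2d/\mu^2)$.

This bound does not decrease with $r$, and it has the same form for every $p$. Yet their experiments favor $p=1,2$ over $p=\infty$, and their Remark 2 leaves the choice of $\lambda$ and $p$ to qualitative advice. We determine how far the bound can be improved and which choices are optimal.

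### Related work

Karimireddy, He, and Jaggi (2022) prove that heterogeneity forces a nonvanishing error. Shi et al. (2025) and Gaucher, Dieuleveut, and Hendrikx (2026) study how fast gradient aggregation reaches such errors. These analyses assume bounds on gradient dissimilarity throughout the parameter space.

Allouah et al. (2023) obtain tight errors under $(G,B)$-dissimilarity. For general smooth convex local costs, their reduction gives $B^2$ of order $\kappa$, so the resulting guarantee needs a Byzantine fraction $O(1/\kappa)$. Our Theorem 1 adapts their two-scenario construction with unequal curvatures. We assume that each local cost is strongly convex, and the matching upper bound then has no such restriction.

Peng, Li, and Ling (2023) show that the error of a decentralized $\ell_1$-penalty method is order-optimal within a class of penalized subgradient methods. Our comparison ranges over all norms and all algorithms.

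In multi-task learning, Duan and Wang (2023) analyze the exact minimizer of an $\ell_2$-penalized objective. They obtain a distance error linear in the outlier fraction, which is the closest precedent for our $\ell_2$ distance bound. Tian, Li, and Avella Medina (2026) give lower bounds for regularized estimators of noisy means. Our lower bounds use unequal Hessians and need no noise.

Steering an aggregate by reporting a reachable target is an idea studied for the geometric median by El-Mhamdi et al. (2023). We use it in Lemma 1.

### Our contributions

c1) We identify the optimal learning errors under the heterogeneity condition of RSA. The excess cost has a term cubic in $q$, and $\ell_2$-norm RSA is optimal for both error measures.

c2) For every norm, we construct an example in which RSA exceeds the optimal excess cost by a factor proportional to the norm's Euclidean distortion.

c3) For every $\ell_p$ norm, we prove matching upper and lower bounds. These separate $p=1$ and $p=2$ from all other exponents.

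## RSA with a General Norm

Let $\mathcal R$ and $\mathcal B$ be the sets of regular and Byzantine workers. Their sizes satisfy $1\le q\le r/2$. Regular worker $i$ has cost $f_i(x)=\mathbb E[F(x,\xi_i)]$, and the goal is to find

$$
\tilde x^*=\arg\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1r\Big(f_0+\sum_{i\in\mathcal R}f_i\Big).
$$

Throughout, $\|\cdot\|$ is the Euclidean norm. The regularizer is $f_0(x)=\frac{\mu_0}{2}\|x\|^2$, as in the experiments of Li et al.

Let $N$ be any norm, with dual $N_*$. Recall that

$$
\partial N(y)=\{w:N_*(w)\le1,\ \langle w,y\rangle=N(y)\}.
$$

Starting from any fixed initialization, RSA performs

$$
\begin{aligned}
x_i^{k+1}&=x_i^k-\alpha_k\big(\nabla F(x_i^k,\xi_i^k)-\lambda w_i^k\big),\qquad i\in\mathcal R,\\
x_0^{k+1}&=x_0^k-\alpha_k\Big(\nabla f_0(x_0^k)+\lambda\sum_{i\in\mathcal R\cup\mathcal B}w_i^k\Big).
\end{aligned}\tag{1}
$$

Here $w_i^k\in\partial N(x_0^k-x_i^k)$, and both ends of a link use the same subgradient. For $i\in\mathcal B$, the message $x_i^k$ is arbitrary and may depend on everything except future samples.

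The step sizes are deterministic and positive, with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. This includes both schedules of Li et al. As in their Theorem 4, we use the running average

$$
\bar x_0^K=\frac{\sum_{k<K}\alpha_kx_0^k}{\sum_{k<K}\alpha_k}.
$$

The norm enters our bounds through

$$
a=\min_{\|x\|=1}N(x),\qquad D=\max_{\|x\|=1}N(x),\qquad M=D/a.
$$

We call $M$ the distortion of $N$. For the $\ell_p$ norm, $D=\max\{1,d^{1/p-1/2}\}$ and $M=d^{|1/p-1/2|}$.

## Error Analysis

We work under the following assumptions. All proofs appear in the supplementary document.

**Assumption 1 (Curvature).** Each regular $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Moreover, $\kappa:=L/\mu\ge4$ and $\nu:=\mu_0/(r\mu)\in(0,1]$.

**Assumption 2 (Sampling).** Samples are independent across time. Stochastic gradients are unbiased and have bounded variance.

**Assumption 3 (Heterogeneity at the solution).** For a given $\lambda_0>0$, every $i\in\mathcal R$ satisfies $N_*(\nabla f_i(\tilde x^*))\le\lambda_0$.

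The worst-case squared distance and excess cost of RSA are

$$
\mathcal E_\lambda=\sup\limsup_{K\to\infty}\mathbb E\|\bar x_0^K-\tilde x^*\|^2,\qquad
\mathcal G_\lambda=\sup\limsup_{K\to\infty}\mathbb E\big[f(\bar x_0^K)-f(\tilde x^*)\big].
$$

The suprema range over all admissible instances and attacks. Let $\mathcal E^*$ and $\mathcal G^*$ be the infima of the corresponding quantities over all algorithms. An algorithm may know every parameter, but not the identities of the Byzantine workers.

Define

$$
\delta=\frac qr,\qquad \varepsilon=\frac{\delta\lambda_0D}{\mu},\qquad
P=\min\{1,\delta M\},\qquad
\Lambda=\max\big\{1,\min\{\delta M,\nu^{-1/2}\}\big\}.
$$

The letter $c$ denotes a positive absolute constant. We first give a benchmark for all algorithms.

**Theorem 1.** *For every norm,*

$$
\mathcal E^*\ge\frac{\varepsilon^2}{4},\qquad
\mathcal G^*\ge\frac{\mu\varepsilon^2}{16}(1+\kappa\delta).
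$$

The next theorem bounds the errors of RSA with a penalty constant that does not depend on $q$.

**Theorem 2.** *For every norm and $\lambda=4\lambda_0$,*

$$
\mathcal E_\lambda\le144\,\varepsilon^2\Lambda^2,\qquad
\mathcal G_\lambda\le144\,\mu\varepsilon^2(1+\kappa P\Lambda^2).
$$

*For the $\ell_1$ norm, both bounds hold with $\Lambda$ replaced by $1$.*

For the $\ell_2$ norm, $\Lambda=1$ and $P=\delta$, so Theorems 1 and 2 match. The optimal excess cost thus changes from quadratic to cubic in $q$ when $q/r$ passes $1/\kappa$.

Some margin between $\lambda$ and $\lambda_0$ is necessary.

**Theorem 3.** *For every norm and $0<\lambda\le\lambda_0$,*

$$
\mathcal E_\lambda\ge\frac{\varepsilon^2}{\nu^2}=\frac{\lambda_0^2q^2D^2}{\mu_0^2},\qquad
\mathcal G_\lambda\ge\frac{L\varepsilon^2}{2\nu^2}.
$$

*The first inequality is an equality at $\lambda=\lambda_0$.*

For $p=1$, $\mu_0=\mu$ and $\lambda=\lambda_0$, the original bound $O(\lambda^2q^2d/\mu^2)$ is therefore tight. Our two main lower bounds show what remains impossible when $\lambda$ is increased.

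**Theorem 4.** *For every norm and every $\lambda>0$,*

$$
\mathcal G_\lambda\ge c\,\mu\varepsilon^2(1+\kappa P).
$$

**Theorem 5.** *Let $N$ be the $\ell_p$ norm with $1<p\le\infty$, and let $1/p+1/b=1$. For $\lambda>0$, put $\omega=\frac14\min\{1,\max\{\delta,\lambda_0/\lambda\}\}$. Then*

$$
\mathcal E_\lambda\ge c\,\omega^{2b}\varepsilon^2\Lambda^2,\qquad
\mathcal G_\lambda\ge c\,\omega^{2b}\mu\varepsilon^2(1+\kappa P\Lambda^2).
$$

At $\lambda=4\lambda_0$ we have $\omega\ge1/16$, so Theorem 2 is sharp for each $p$. For every $\lambda$ we have $\omega\ge\delta/4$. Hence, at a fixed Byzantine fraction, tuning $\lambda$ gains at most a constant factor.

To compare norms, define the *distance price* and *cost price* of $N$ as

$$
\sup_{q,r,\kappa,\nu}\ \inf_{\lambda>0}\frac{\mathcal E_\lambda}{\mathcal E^*}
\qquad\text{and}\qquad
\sup_{q,r,\kappa,\nu}\ \inf_{\lambda>0}\frac{\mathcal G_\lambda}{\mathcal G^*}.
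$$

**Corollary 1.** *For every norm, $\mathcal E^*=\Theta(\varepsilon^2)$ and $\mathcal G^*=\Theta(\mu\varepsilon^2(1+\kappa\delta))$. The cost price is $\Omega(M)$ and $O(M^2)$. Thus a family of norms has bounded cost price if and only if it has bounded distortion.*

*For $\ell_p$ norms, the following orders are exact, with constants depending only on $p$.*

| Penalty | $\mathcal E_{4\lambda_0}/\varepsilon^2$ | $\mathcal G_{4\lambda_0}/(\mu\varepsilon^2)$ | Distance price | Cost price |
|---|---|---|---|---|
| $\ell_2$ | $1$ | $1+\kappa\delta$ | $1$ | $1$ |
| $\ell_1$ | $1$ | $1+\kappa\min\{1,\delta\sqrt d\}$ | $1$ | $\sqrt d$ |
| Other $\ell_p$ | $\Lambda^2$ | $1+\kappa P\Lambda^2$ | $d^{\lvert 2/p-1\rvert}$ | $d^{\lvert 2/p-1\rvert}$ |

**Remark 1 (The benefit of more regular workers).** Take $\mu_0=\mu$. The master's worst-case squared distance has order $\lambda_0^2q^2D^2/\mu^2$ multiplied by

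- $1$, when $\lambda=\lambda_0$;
- $1/r$, when $\lambda=4\lambda_0$, $p\notin\{1,2\}$ and $d$ is large enough;
- $1/r^2$, when $\lambda=4\lambda_0$ and $p\in\{1,2\}$.

Li et al. bound the sum of the squared errors of all $r+1$ models, which hides the difference between the last two cases. At $\lambda=4\lambda_0$, inequality (6) below gives the regular workers a mean squared distance $O(\varepsilon^2)$ for every norm. The additional factor $\Lambda^2$ falls on the master.

**Remark 2 (Why two exponents are exceptional).** In Theorem 5, the attack shifts all models in a common direction. Unequal Hessians convert this shift into opposing gradients, which detach the workers from the master. For $p>1$, the penalty then has zero slope along unused coordinates. The master can slide in a direction that is short in $\ell_p$ and long in $\ell_2$. For $p=1$, every unused coordinate has a kink that prevents this. For $p=2$, no such direction exists.

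**Remark 3 (Scope).** The upper bounds concern the running average and allow time-varying attacks. In the constructions for Theorems 3–5, the Byzantine workers repeat one message and RSA converges. The lower bounds therefore also hold for the last iterate.

## Conclusions

With a Euclidean penalty and $\lambda=4\lambda_0$, the asymptotic errors of RSA are optimal up to absolute constants. The $\ell_1$ penalty retains optimal distance but loses $\sqrt d$ in excess cost. Every other $\ell_p$ penalty loses a power of the dimension in both measures. We have characterized all norms that are optimal in cost, while the corresponding characterization for distance remains open beyond the $\ell_p$ family.

---

# Supplementary Document

## A. Notation and Normalization

Write $\operatorname{av}$ for the average over $i\in\mathcal R$. Fix Euclidean unit vectors $u,v$ with $N(u)=D$ and $N(v)=a$.

Duality gives $\|w\|/D\le N_*(w)\le\|w\|/a$. Any $w\in\partial N(u)$ satisfies $\langle w,u\rangle=D$ and $\|w\|\le D$, so $w=Du$. Also, $N_*(v)\ge\langle v,v\rangle/N(v)=1/a$. Consequently,

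$$
Du\in\partial N(u),\qquad N_*(Du)=N_*(av)=1.\tag{2}
$$

In Sections C–G, we replace $x$ by $\mu(x-\tilde x^*)/\lambda$, multiply costs by $\mu/\lambda^2$, and multiply step sizes by $\mu$. This preserves (1) and gives $\tilde x^*=0$, $\mu=\lambda=1$ and $L=\kappa$. To return to the original units, multiply distances by $\lambda/\mu$ and costs by $\lambda^2/\mu$.

Let $\theta=\lambda_0/\lambda$. In the new coordinates, define

$$
g_i=\nabla f_i(0),\qquad B_i(x)=f_i(x)-f_i(0)-\langle g_i,x\rangle.
$$

Then $N_*(g_i)\le\theta$, and optimality of $0$ gives $\nabla f_0(x)=r(\nu x-\operatorname{av}g_i)$. The excess cost is

$$
\Phi(x)=\frac\nu2\|x\|^2+\operatorname{av}B_i(x).
$$

Conversely, any $1$-strongly convex, $\kappa$-smooth costs with $N_*(g_i)\le\theta$ come from an admissible instance. Its original solution is $\tilde x^*=-\frac{\lambda}{\mu\nu}\operatorname{av}g_i$.

## B. Proof of Theorem 1

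*Proof.* Set

$$
t=\frac{q\lambda_0D}{(r-q)\mu+\mu_0}\ge\frac\varepsilon2.
$$

Partition the workers into sets $S_0,S_+,S_-$ of sizes $r-q,q,q$. Give workers in $S_0$ the cost $\frac\mu2\|x\|^2$, and workers in $S_\pm$ the cost

$$
\frac L2\|x\mp tu\|^2\mp\lambda_0D\langle u,x\rangle.
$$

All workers follow the algorithm with exact gradients of these costs. The scenarios $\mathcal R=S_0\cup S_+$ and $\mathcal R=S_0\cup S_-$ are then indistinguishable.

Their solutions are $tu$ and $-tu$. By (2), the regular gradients at the solution have dual norm $\lambda_0$ or $\mu t/D\le q\lambda_0/(r-q)\le\lambda_0$. Both scenarios are therefore admissible.

The squared distances from any output to $tu$ and $-tu$ average to at least $t^2$. In both scenarios,

$$
\nabla^2f\succeq\big((1-\delta)\mu+\delta L\big)I\succeq\frac\mu2(1+\kappa\delta)I.
$$

The two bounds follow. ∎

## C. Proof of Theorem 2

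*Proof.* An overline denotes the $\alpha_k$-weighted average over $k<K$. Constants $C$ may depend on the instance, initialization and step sizes, but not on $k$ or $K$.

**Step 1.** This step holds for every $\lambda>0$. The updates are $x_0^{k+1}=x_0^k-\alpha_krG_0^k$ and $x_i^{k+1}=x_i^k-\alpha_kG_i^k$. Omitting time indices,

$$
G_0=\nu x_0+\operatorname{av}(w_i-g_i)+\delta\zeta,\qquad
G_i=\nabla B_i(x_i)+g_i-w_i+\chi_i.
$$

Here $\chi_i$ is the gradient noise. The vector $\zeta$ is the mean Byzantine subgradient, so $N_*(\zeta)\le1$.

The vectors $w_i,g_i,\zeta$ are bounded. For large $k$, strong convexity and smoothness thus give

$$
\begin{aligned}
\|x_0^{k+1}\|&\le(1-\alpha_kr\nu)\|x_0^k\|+C\alpha_k,\\
\mathbb E\|x_i^{k+1}\|^2&\le(1-\alpha_k+C\alpha_k^2)\mathbb E\|x_i^k\|^2+C\alpha_k.
\end{aligned}
$$

Hence $x_0^k$ and $G_0^k$ are bounded by a deterministic constant, while $x_i^k$ and $G_i^k$ have bounded second moments.

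Let $V=\|x_0\|^2/r+\operatorname{av}\|x_i\|^2$. Expanding the squares gives

$$
V^{k+1}=V^k-2\alpha_k\big(S^k+\operatorname{av}\langle\chi_i^k,x_i^k\rangle\big)+\alpha_k^2Q^k,
$$

where $Q^k\ge0$, $\mathbb EQ^k\le C$, and

$$
S=\nu\|x_0\|^2+\operatorname{av}\langle\nabla B_i(x_i),x_i\rangle
+\operatorname{av}\langle w_i-g_i,x_0-x_i\rangle+\delta\langle\zeta,x_0\rangle.
$$

The noise terms are martingale differences with bounded second moments. Summing and using $V^K\ge0$, we obtain random variables $\eta_K\ge0$ such that

$$
\overline S\le\eta_K,\qquad
\mathbb E\eta_K\le C\,\frac{1+\sum_{k<K}\alpha_k^2}{\sum_{k<K}\alpha_k}\longrightarrow0.\tag{3}
$$

Put $\rho=\operatorname{av}N(x_0-x_i)$. Strong convexity and the description of $\partial N$ imply

$$
S\ge\nu\|x_0\|^2+\operatorname{av}\Big(B_i(x_i)+\frac12\|x_i\|^2\Big)+(1-\theta)\rho-\delta N(x_0).\tag{4}
$$

**Step 2.** Now take $\theta=1/4$, so that $1-\theta-\delta\ge1/4$. The triangle inequality gives

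$$
\delta N(x_0)\le\delta\rho+\delta D\operatorname{av}\|x_i\|
\le\delta\rho+\frac12\delta^2D^2+\frac12\operatorname{av}\|x_i\|^2.
$$

Let $U=(\delta^2D^2+2\eta_K)^{1/2}$, which tends to $\delta D$ in probability. From (3) and (4),

$$
\nu\,\overline{\|x_0\|^2}+\overline{\operatorname{av}B_i(x_i)}+\frac14\overline\rho\le\frac12U^2.\tag{5}
$$

Since $B_i(x)\ge\|x\|^2/2$ and $N(x)\ge a\|x\|$, it follows that

$$
\overline{\operatorname{av}\|x_i\|^2}\le U^2,\qquad
\operatorname{av}\|\bar x_0-\bar x_i\|\le\frac{2U^2}{a}.\tag{6}
$$

Write $o_{\mathbb P}(1)$ for terms tending to zero in probability. By (5) and (6),

$$
\|\bar x_0\|\le\min\Big\{\frac U{\sqrt\nu},\ U+\frac{2U^2}a\Big\}
\le3\delta D\Lambda+o_{\mathbb P}(1).\tag{7}
$$

**Step 3.** Suppose that $N$ is the $\ell_1$ norm. Consider $\psi(x)=\frac13\|x\|_3^3$. Its gradient applies $s\mapsto s|s|$ to each coordinate, so $\|\nabla\psi(x)\|_1=\|x\|^2$.

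This gradient is Lipschitz on bounded sets. Therefore

$$
\psi(x_0^{k+1})\le\psi(x_0^k)-\alpha_kr\langle\nabla\psi(x_0^k),G_0^k\rangle+C\alpha_k^2,
$$

and summation gives $\overline{\langle\nabla\psi(x_0),G_0\rangle}\le o(1)$.

For real $s,t$ and any subgradient $w$ of $|\cdot|$ at $s-t$, we have

$$
w\,s|s|\ge s^2-2t^2.
$$

Indeed, if $|t|<|s|$, the left side equals $s^2$. Otherwise it is at least $-s^2\ge s^2-2t^2$.

Apply this to every coordinate of every regular worker. Since $\langle\nabla\psi(x_0),x_0\rangle\ge0$, we get

$$
\langle\nabla\psi(x_0),G_0\rangle\ge(1-\theta-\delta)\|x_0\|^2-2\operatorname{av}\|x_i\|^2.
$$

By (6), $\|\bar x_0\|^2\le8U^2+o(1)$. Thus (7) holds with $\Lambda$ replaced by $1$.

**Step 4.** Convexity and smoothness give

$$
B_i(\bar x_0)\le B_i(\bar x_i)+\langle\nabla B_i(\bar x_0),\bar x_0-\bar x_i\rangle
\le B_i(\bar x_i)+\kappa\|\bar x_0\|\,\|\bar x_0-\bar x_i\|.
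$$

Also, $\Phi(x)\le\kappa\|x\|^2$. Using Jensen's inequality and (5)–(7),

$$
\begin{aligned}
\Phi(\bar x_0)
&\le\min\Big\{\kappa\|\bar x_0\|^2,\ \frac{U^2}2+\frac{2\kappa\|\bar x_0\|U^2}{a}\Big\}\\
&\le\delta^2D^2\min\Big\{9\kappa\Lambda^2,\ \frac12+6\kappa\delta M\Lambda\Big\}+o_{\mathbb P}(1)\\
&\le9\delta^2D^2(1+\kappa P\Lambda^2)+o_{\mathbb P}(1).
\end{aligned}
$$

For the $\ell_1$ norm, the same calculation applies with $1$ in place of $\Lambda$.

Because $\bar x_0$ is deterministically bounded, this bound and the square of (7) pass to the limit superior of expectations. Restoring units with $\lambda=4\lambda_0$ gives the constant $9\cdot16=144$. ∎

## D. Two Construction Lemmas

The first lemma reduces an attack to a balance of forces.

**Lemma 1.** *Suppose vectors $z,x_i,w_i,g_i$ and symmetric matrices $I\preceq H_i\preceq\kappa I$ satisfy*

$$
N_*(g_i)\le\theta,\qquad w_i\in\partial N(z-x_i),\qquad H_ix_i=w_i-g_i\tag{8}
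$$

*for every $i\in\mathcal R$, and*

$$
N_*\big(\nu z+\operatorname{av}(w_i-g_i)\big)\le\delta.\tag{9}
$$

*Take $f_i(x)=\langle g_i,x\rangle+\frac12x^\top H_ix$ with exact gradients. If every Byzantine worker always sends $z$, then $x_0^k\to z$ and $\bar x_0^K\to z$ from every initialization.*

*Proof.* Under this attack, (1) is a subgradient method for

$$
J(y)=f_0(y_0)+\sum_{i\in\mathcal R}\big(f_i(y_i)+N(y_0-y_i)\big)+qN(y_0-z).
$$

This function is strongly convex with constant $\gamma=\min\{1,r\nu\}$. Conditions (8) and (9) show that $0\in\partial J$ at $y_0=z$, $y_i=x_i$.

Subgradients of $J$ grow at most linearly. The squared distance $\Delta_k$ of the iterates from this minimizer therefore satisfies

$$
\Delta_{k+1}\le(1-2\gamma\alpha_k+C\alpha_k^2)\Delta_k+C\alpha_k^2.
$$

Since $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, we have $\Delta_k\to0$. The running average has the same limit. ∎

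The second lemma supplies the Hessians.

**Lemma 2.** *Suppose $x\ne0$, $1\le s\le\kappa/4$ and $\|w-2sx\|\le s\|x\|$. There is a symmetric $H$ such that $I\preceq H\preceq\kappa I$, $Hx=w$, and*

$$
z^\top Hz\ge\frac\kappa4\operatorname{dist}(z,\mathbb Rx)^2\qquad\text{for all }z.
$$

*Proof.* Write $w-2sx=tRx$, where $0\le t\le s$ and $R$ is the identity or a Householder reflection. Let $\Pi$ be the orthogonal projection onto $x^\perp$. Take

$$
H=2sI+tR+\frac\kappa4\Pi.
$$

Then $Hx=w$. The eigenvalues of $2sI+tR$ lie in $[s,3s]$, which gives the remaining claims. ∎

## E. Proof of Theorem 3

*Proof.* Here $\theta\ge1$. Choose

$$
g_i=\theta Du,\quad w_i=Du,\quad H_i=\kappa I,\quad
x_i=\frac{1-\theta}{\kappa}Du,\quad z=\frac{\delta+\theta-1}{\nu}Du.
$$

The vector $z-x_i$ is a positive multiple of $u$, and $\nu z+w_i-g_i=\delta Du$. By (2), Lemma 1 applies.

Since $\delta+\theta-1\ge\delta\theta$, we have $\|z\|\ge\delta\theta D/\nu$. Also, $\Phi(z)\ge\kappa\|z\|^2/2$. Restoring units proves both lower bounds.

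When $\theta=1$, inequality (4) gives, for every instance and attack,

$$
S\ge\nu\|x_0\|^2-\delta D\|x_0\|\ge\frac\nu2\|x_0\|^2-\frac{\delta^2D^2}{2\nu}.
$$

By (3), $\limsup_K\mathbb E\|\bar x_0^K\|^2\le\delta^2D^2/\nu^2$. This proves equality. ∎

## F. Proof of Theorem 4

*Proof.* Theorem 3 covers $\lambda\le\lambda_0$. Theorem 1 covers $\kappa P\le128$. It also covers $M\le64$, since then $P\le64\delta$. We may therefore assume $\theta<1$, $\kappa P>128$ and $M>64$.

**Step 1.** We construct two nearly opposite forces of dual norm one. Set

$$
h=\frac{\delta D}{8},\qquad z=hu,\qquad
s=\max\Big\{1,\frac{32}{\delta M}\Big\},\qquad
\beta=N_*(2sz)=\frac{s\delta}{4}.
$$

Using $r\ge1/\delta\ge2$, we have

$$
s\le\frac{32}P\le\frac\kappa4,\qquad 2s\le r,\qquad sh\ge4a,\qquad \beta\le\frac18.
$$

By (2), the continuous function $t\mapsto N_*(2sz+tav)$ differs from $|t|$ by at most $\beta$. There are thus $t_\pm$ with $|t_\pm\mp1|\le\beta$ such that

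$$
w_\pm=2sz+t_\pm av
$$

have dual norm one. Moreover, $N_*(w_++w_-)\le4\beta$.

Choose $y_\pm$ with $w_\pm\in\partial N(y_\pm)$, scaled so that $\|y_\pm\|=h/8$. Put $x_\pm=z-y_\pm$. Then

$$
\|w_\pm-2sx_\pm\|\le2a+\frac{sh}4\le\frac{3sh}4\le s\|x_\pm\|.
$$

Lemma 2 provides matrices $H_\pm$ with $H_\pm x_\pm=w_\pm$.

**Step 2.** Let $n=\lfloor r/(2s)\rfloor\ge r/(4s)$, and take every $g_i=0$. Assign $(x_+,w_+,H_+)$ to $n$ regular workers and $(x_-,w_-,H_-)$ to another $n$.

For the remaining regular workers, take $x_i=w_i=z$ and $H_i=I$. These satisfy (8) because $N_*(z)=\delta/8\le1$. Finally,

$$
N_*(\nu z+\operatorname{av}w_i)\le\frac\delta8+\frac\delta8+\frac{4\beta n}{r}\le\frac{3\delta}4.
$$

By Lemma 1, the master can be driven to $z$.

**Step 3.** We show that $z$ is far from the lines $\mathbb Rx_\pm$. Since $\|w_\pm\|\le\beta D+2a\le D/2$, equation (2) gives

$$
D|\langle u,y_\pm\rangle|\le N(y_\pm)=\langle w_\pm,y_\pm\rangle\le\frac D2\|y_\pm\|.
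$$

Thus $\operatorname{dist}(y_\pm,\mathbb Ru)\ge\sqrt3h/16$. Compute the area spanned by $z$ and $x_\pm$ in two ways, and use $\|x_\pm\|\le9h/8$. This yields

$$
\operatorname{dist}(z,\mathbb Rx_\pm)=\frac{h\operatorname{dist}(y_\pm,\mathbb Ru)}{\|x_\pm\|}\ge\frac h{11}.
$$

By Lemma 2,

$$
\Phi(z)\ge\frac{2n}{r}\cdot\frac\kappa8\cdot\frac{h^2}{121}
\ge\frac{\kappa h^2}{1936s}\ge c\,\kappa P\delta^2D^2.
$$

Restoring units proves the theorem, because $\lambda>\lambda_0$ and $\kappa P>128$. ∎

## G. Proof of Theorem 5

*Proof.* Theorem 3 covers $\lambda\le\lambda_0$, since $\Lambda\le1/\nu$. Theorems 1 and 4 cover $\Lambda\le300$. We may therefore assume

$$
\theta<1,\qquad \omega=\frac14\max\{\delta,\theta\},\qquad
\Lambda=\min\{\delta M,\nu^{-1/2}\}>300.
$$

In particular, $d\ge M^2>8$.

**Step 1.** We choose three scales of sparsity. For every $t\in[a,D]$, there is an even $n\in[2,d/4]$ with $n^{1/p-1/2}\in[t/3,3t]$. To see this, write $t=\tau^{1/p-1/2}$ with $\tau\in[1,d]$. Some even $n\in[2,d/4]$ lies in $[\tau/8,2\tau]$, and $|1/p-1/2|\le1/2$.

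Choose even $n_1,n_2,n_3\le d/4$ so that $a_j=n_j^{1/p-1/2}$ and $h=\delta a_1/8$ satisfy

$$
\frac D3\le a_1\le D,\qquad
\frac h{36}\le a_2\le\frac h4,\qquad
\frac{\delta D}{3\Lambda}\le a_3\le\frac{3\delta D}{\Lambda}\le h.\tag{10}
$$

This is possible because the targets $D$, $h/12$ and $\delta D/\Lambda$ all lie in $[a,D]$.

Let $e_1,e_3$ be unit vectors that are constant on disjoint blocks of sizes $n_1,n_3$. Reserve three further blocks of size $n_2/2$. In total, at most $7d/8$ coordinates are used.

On these three blocks, assign the patterns $(1,-1,0)$ and $(-1,1,0)$ to pairs of regular workers. If $r$ is odd, assign the three cyclic shifts of $(1,-1,0)$ to one triple. After normalization, we obtain unit vectors $e_{2,i}$ with $\operatorname{av}e_{2,i}=0$.

For $y=t_1e_1+t_2e_{2,i}+t_3e_3$, disjointness of the supports gives

$$
\|y\|_p=\|(a_jt_j)_{j=1}^3\|_p,\qquad
\|y\|_b=\|(t_j/a_j)_{j=1}^3\|_b.\tag{11}
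$$

**Step 2.** We specify the forces and limit points. Let $\omega_1=\delta/4$, and choose $\omega_2\in(0,1)$ with $\omega_1^b+\omega_2^b+\omega^b=1$. Define

$$
\rho=\frac{\omega h^2}{36},\qquad
X=h+\frac{\rho\omega_1^{b-1}}{a_1}\le2h,\qquad
Y=\frac{\rho\omega^{b-1}}{a_3},
$$

and

$$
\begin{aligned}
z&=Xe_1+Ye_3,\\
x_i&=he_1-\frac{\rho\omega_2^{b-1}}{a_2}e_{2,i},\\
w_i&=\omega_1a_1e_1+\omega_2a_2e_{2,i}+\omega a_3e_3.
\end{aligned}
$$

By (11), $\|w_i\|_b=1$ and $\|z-x_i\|_p=\rho=\langle w_i,z-x_i\rangle$. These identities include $p=\infty$, where $b=1$. Hence $w_i\in\partial N(z-x_i)$.

**Step 3.** We balance the forces on the master. By (10),

$$
\frac{\nu Y}{a_3}=\frac{\nu\omega^bh^2}{36a_3^2}\le\frac{\omega\nu\Lambda^2}{256}\le\omega.
$$

Take $g_i=\sigma a_3e_3$, where

$$
\sigma=\begin{cases}0,&\delta\ge\theta,\\ \omega+\nu Y/a_3,&\delta<\theta.\end{cases}
$$

In both cases,

$$
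\|g_i\|_b=\sigma\le\theta,\qquad |\omega-\sigma|\le\frac14,\qquad
\Big|\frac{\nu Y}{a_3}+\omega-\sigma\Big|\le\frac\delta2.
$$

Since $\omega_1a_1=2h$ and $\operatorname{av}e_{2,i}=0$, we obtain

$$
\big\|\nu z+\operatorname{av}(w_i-g_i)\big\|_b
\le\frac{\nu X+2h}{a_1}+\frac\delta2\le\delta.
$$

This is (9).

**Step 4.** We balance the forces on the workers. The $e_1$ component of $w_i-g_i-2x_i$ vanishes. By (10),

$$
\|w_i-g_i-2x_i\|\le a_2+\frac{2\rho}{a_2}+\frac{a_3}{4}
\le\frac h4+\frac h2+\frac h4\le\|x_i\|.
$$

Lemma 2 with $s=1$ gives admissible matrices satisfying $H_ix_i=w_i-g_i$. By Lemma 1, the master can be driven to $z$.

Every $x_i$ is orthogonal to $e_3$, so $\operatorname{dist}(z,\mathbb Rx_i)\ge Y$. Consequently,

$$
\|z\|\ge Y=\frac{\omega^bh^2}{36a_3}\ge10^{-5}\omega^b\delta D\Lambda,
\qquad \Phi(z)\ge\frac{\kappa Y^2}{8}.
$$

Restoring units proves both bounds, because $\lambda>\lambda_0$ and $1+\kappa P\Lambda^2\le2\kappa\Lambda^2$. ∎

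## H. Proof of Corollary 1

*Proof.* Assumption 3 implies $\|\nabla f_i(\tilde x^*)\|\le D\lambda_0$. Apply Theorem 2 to Euclidean RSA with penalty constant $4D\lambda_0$. This matches Theorem 1 and determines $\mathcal E^*$ and $\mathcal G^*$ for every $N$. The error columns of the table follow from Theorems 1, 2, 4 and 5.

For the upper bounds on prices, use Theorem 2 with

$$
\Lambda^2\le M^2,\qquad
\frac{1+\kappa P\Lambda^2}{1+\kappa\delta}\le\frac{P\Lambda^2}{\delta}\le M^2.
$$

For the $\ell_1$ norm, these improve to $1$ and $P/\delta\le M=\sqrt d$.

For the general lower bound, take $q=1$, $r=\lceil2M\rceil$ and $\kappa=4r$. Then $\kappa\delta=4$ and $\kappa P=4M$. Theorem 4 gives cost price $\Omega(M)$.

Finally, for $p>1$, take an even $r\ge M^2$, with $q=r/2$, $\mu_0=\mu$ and $\kappa=4$. Then $\Lambda\ge M/2$, $P\ge1/2$, and $\omega\ge1/8$ for every $\lambda$. By Theorem 5, both prices are at least a constant depending on $p$ times $M^2=d^{|2/p-1|}$. ∎
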